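\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,amsfonts}

\def\E{{\mathbb E}}
\def\X{{\mathcal X}}
\def\cE{{\mathcal E}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{Estimating the Self-Consistency of LLMs\\ Through a Cache}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

A service that hosts a large language model (LLM) may answer a repeated prompt from a cache instead of sampling again \cite{bang}. This interferes with majority voting \cite{wang} and with metrics computed from repeated calls \cite{dai}. Nowak \cite{nowak} showed that a plug-in estimator of \emph{self-consistency} based on $B$ independent calls has mean squared error $O(B^{-1/2})$, and suggested that departures from independence such as caching would show up in the constants. This note determines the minimax error when the calls pass through a cache with $C$ entries and an unknown policy. On a large domain of prompts it is of order $(C/B)^{2/3}$, for every $1\le C\le B$ and any number of possible answers. Without a cache the optimal error is $1/B$ up to logarithms, so a single entry already changes the exponent. We also find the minimax error for the accuracy of majority voting, and show that disclosing which calls were served from the cache restores the exponent~$1$.

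With independent calls, self-consistency is a nested expectation, and multilevel Monte Carlo \cite{giles} estimates it with squared error $O(B^{-1}\log^2B)$. Sharp bounds for nested expectations with a kink are due to Dewasurendra \cite{dew}; see the account and further results in \cite{nguyen}. Adaptive sampling from a population of coins or arms is studied in \cite{lee,beyond}, and the estimation of voting accuracy in \cite{liu}. These results assume that every call is fresh. Dependence between LLM calls has been treated through an effective sample size \cite{mouzouni} or a shared latent prefix \cite{agb}, and Dai et al.\ \cite{dai} design caches that preserve independence when the user controls them. We know of no earlier minimax analysis for a cache that the user can neither control nor observe.
\medskip

Let $q$ be a known distribution on a finite domain of prompts $\X$. Answers lie in a countable set with at least two elements, and the model gives answer $y$ to prompt $x$ with probability $p_y(x)$. Following \cite{nowak}, the self-consistency error and its average are
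$$\cE(x) \ := \ 1-\max_y p_y(x) \ , \qquad \cE \ := \ \sum_{x\in\X}\cE(x)\,q(x) \ . $$

A \emph{cache of capacity $C$} maintains a set $S$ of at most $C$ prompts, initially empty. A call on $x\notin S$ is \emph{fresh}: it returns an independent draw from $p(x)$. On a call with $x\in S$, the cache either lets the call be fresh or supplies an answer itself, which we call a \emph{hit}. After each call it replaces $S$ by a subset of $S\cup\{x\}$ of size at most $C$. Its decisions may be randomized and may depend on $p$ and on all earlier calls and answers, but it does not see the estimator's private randomness. Thus the capacity limits what the cache can serve, not the records kept by its policy. A hit may return anything, so the definition also covers a stored seed or a stored partial chain of thought. In a \emph{replay cache}, a hit must repeat the answer from the previous call on the same prompt. Our upper bounds hold for all caches, and our lower bounds use only replay caches and two answers.

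An estimator makes at most $B$ calls, chosen adaptively, and sees only the answers. Define
$$R(B,C) \ := \ \inf_{\widehat\cE}\ \sup_{p,\ \rm cache}\ \E[(\widehat\cE-\cE)^2] \ , \qquad q_C \ := \ \max_{|A|\le C}\ \sum_{x\in A}q(x) \ , $$
where the supremum is over all models and all caches of capacity $C$. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, $\|X\|=(\E X^2)^{1/2}$, and logarithms are to base $2$.

Our estimator is built from the following \emph{$(m,n)$-experiment}. Partition $[0,1)$ into intervals of lengths $q(x)$. Independently for $i=1,\dots,m$, draw a uniform point of $[\frac{i-1}{m},\frac im)$ and let $x_i$ be the prompt whose interval contains it. Give each index $i$ an independent Poisson clock of rate one, run the clocks until time $n$, and call $x_i$ whenever clock $i$ rings. If $N_{i,y}(s)$ is the number of answers $y$ received by index $i$ up to time $s$, put
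$$e_i(s) \ := \ 1-\max_y \frac{N_{i,y}(s)}{s} \ . $$
For positive integers $M$ and $k$, run a wide $(Mk,k)$-experiment and then a deep $(M,k^2)$-experiment, marked by primes, and form the two-level estimator
$$\widehat\cE_{M,k} \ := \ \frac{1}{Mk}\sum_{i=1}^{Mk}e_i(k) \ + \ \frac1M\sum_{i=1}^M\big(e_i'(k^2)-e_i'(k)\big) \ . $$

\begin{thm}\label{main}
For every distribution $q$ and all integers $1\le C\le B$,
$$R(B,C) \ \asymp \ \Big(\frac CB\Big)^{2/3} + \ q_C^2 \ . $$
\end{thm}

The second term arises because the cache can hold the $C$ most likely prompts forever. When it is negligible, root mean squared error $\varepsilon$ costs $\Theta(C/\varepsilon^3)$ calls. The rate is attained by $\widehat\cE_{Ck,k}$ with $k\asymp(B/C)^{1/3}$, whose deep experiment splits the budget as
$$m \ \asymp \ C^{2/3}B^{1/3} \ , \qquad n \ \asymp \ (B/C)^{2/3} \ . $$
This balances the bias $n^{-1/2}$ against the fraction $C/m$ of calls that the cache can serve. For comparison, with the split $m,n\asymp\sqrt B$ of \cite{nowak}, a cache of capacity $C\asymp\sqrt B$ can make every model look perfectly consistent. The optimal squared error at that capacity is $B^{-1/3}$.

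Most of the work is in the lower bound. It has to rule out every attempt to flush the cache, flood it with other prompts, or infer its contents from the answers, and it has to do so even when $C=1$.
\bigskip

\begin{proof}[Proof of the upper bound]
Consider one $(m,n)$-experiment and a time $1\le s\le n$. Attach to each ring of clock $i$ an independent draw from $p(x_i)$, which is returned unless the call is a hit. Let $e_i^\circ(s)$ be computed from these draws. The processes $e_i^\circ$ are independent. Given $x_i$, the counts in $e_i^\circ(s)$ are Poisson with means $sp_y(x_i)$. The maximum is $1$-Lipschitz in the Euclidean norm, so
\begin{equation}\label{plug}
\E\big[(e_i^\circ(s)-\cE(x_i))^2\big] \ \le \ \frac1s \ .
\end{equation}

Each prompt $x$ occurs at most $mq(x)+2$ times among the $x_i$. Given the $x_i$ and the set of ring times, the indices that ring are independent and uniform. Hence, whatever has happened before, a call finds its prompt in $S$ with probability at most $\eta:=q_C+2C/m$. The number of calls by time $s$ is Poisson with mean $ms$. The number $H$ of hits by that time therefore satisfies $\E H\le\eta ms$ and $\E[H(H-1)]\le(\eta ms)^2$. A hit changes one $e_i(s)$ by at most $1/s$, and $\eta ms\ge1$, so
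\begin{equation}\label{hits}
\Big\|\frac1m\sum_{i=1}^m\big(e_i(s)-e_i^\circ(s)\big)\Big\| \ \le \ \frac{\|H\|}{ms} \ \le \ 2\eta \ .
\end{equation}

For every function $g$ we have $\E\frac1m\sum_ig(x_i)=\sum_xg(x)q(x)$. So when $\widehat\cE_{M,k}$ is computed from the attached draws, the two terms at time $k$ cancel in expectation, and by (\ref{plug}) the bias is at most $1/k$. Again by (\ref{plug}), a summand of the wide experiment has norm at most $2$, and a summand of the deep experiment has norm at most $2/\sqrt k$. Each of the two averages thus has standard deviation at most $2/\sqrt{Mk}$. Applying (\ref{hits}) three times gives
\begin{equation}\label{two}
\widehat\cE_{M,k}-\cE \ = \ b+\zeta \ , \qquad |b|\le\frac1k \ , \qquad \|\zeta\|\le\frac4{\sqrt{Mk}}+\frac{12C}M+6q_C \ .
\end{equation}

If $B<4C$, output $0$. Otherwise take $k=\lfloor(B/4C)^{1/3}\rfloor$ and $M=Ck$, so that $\|\widehat\cE_{M,k}-\cE\|\le17/k+6q_C$. The number of scheduled calls is Poisson with mean $2Mk^2\le B/2$. By Chebyshev's inequality it exceeds $B$ with probability at most $2/B$. In that event make no calls and output $0$, which adds at most $2/B\le2(C/B)^{2/3}$ to the squared error.
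\end{proof}

\paragraph{The Lower Bound.}
Take the answers to be $\pm1$ and describe the model by $\theta(x)=p_{+1}(x)-p_{-1}(x)$. The \emph{transcript} is the sequence of prompts and answers so far. A \emph{strategy} chooses each of the $B$ prompts as a function of the transcript. A \emph{world} is a random model together with a mechanism for answering calls.

We use the usual two-point argument. Suppose that, for every strategy, the transcript laws in two worlds are within $1/2$ in total variation. Suppose also that a target $F$ has means $F_0,F_1$ and standard deviation at most $\sigma$ in the two worlds. Conditioning on the estimator's randomness, we get $\E_0(\widehat F-F_0)^2+\E_1(\widehat F-F_1)^2\ge(F_1-F_0)^2/4$. So in one of the worlds
\begin{equation}\label{lecam}
\|\widehat F-F\| \ \ge \ \tfrac13|F_1-F_0|-\sigma \ .
\end{equation}

We first construct the worlds without a capacity constraint. A \emph{replay rule} assigns to each transcript numbers $r(x)\in[0,1]$, $x\in\X$, such that $r(x)$ is initially zero and changes only after a call on $x$. Under the rule, a call on $x$ repeats the previous answer to $x$ with probability $r(x)$ and is otherwise fresh. The first lemma combines moment matching, as in \cite{lns,cai}, with the idea from robust testing of contaminating two hypotheses until they coincide \cite{huber}. Matching two moments makes $\sum_xr(x)$ grow very slowly.

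\begin{lem}\label{rule}
Let $0<h\le1/4$, and let $\mu_0,\mu_1$ be finitely supported distributions on $[-1,1]$ with the same first two moments. In world $j\in\{0,1\}$ let $\theta(x)=hu(x)$, where the $u(x)$ are independent with law $\mu_j$. There are replay rules $r^0,r^1$ for the two worlds, bounded by $4h$ and not depending on $\theta$, such that for every strategy the transcript has the same law in both worlds and
$$\E\Big[\max_{t\le B}\ \sum_xr^j_t(x)\Big] \ \lesssim \ Bh^3 \ , \qquad j=0,1 \ . $$
Here $r^j_t$ denotes the value of the rule after $t$ calls.
\end{lem}

\begin{proof}
For each prompt $x$ we maintain two distributions $\pi^0,\pi^1$, initially $\mu_0,\mu_1$, as functions of the answers to $x$. Let $a_j$ and $b_j$ be the first and second moments of $\pi^j$, and put $\alpha=a_1-a_0$ and $\beta=b_1-b_0$. Before the first call on $x$, set $r^j=0$ and $\nu=ha_0=ha_1$. Afterwards, with $z$ the last answer to $x$, set
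$$\nu \ = \ z\max\{zha_0,\,zha_1\} \ , \qquad r^j \ = \ \frac{z\nu-zha_j}{1-zha_j} \ . $$
In words, the world that is less likely to produce $z$ again makes up the difference by replaying. We have $(1-r^j)ha_j+r^jz=\nu$ and
\begin{equation}\label{r}
0 \ \le \ r^j \ \le \ 2h|\alpha| \ \le \ 4h \ .
\end{equation}
In world $j$, given $u(x)=u$, the next answer to $x$ is $y$ with probability
$$\tfrac12\big(1+y\nu+y(1-r^j)h(u-a_j)\big) \ . $$
On seeing $y$, update both distributions by
$$\pi^j(u) \ \leftarrow \ \pi^j(u)\big(1+\xi(1-r^j)h(u-a_j)\big) \ , \qquad \xi \ := \ \frac y{1+y\nu} \ . $$
This is Bayes' rule. By induction, in world $j$ the $u(x)$ are conditionally independent given the transcript, with laws $\pi^j$. The next answer therefore has conditional mean $\nu$ in both worlds, so the transcript laws are equal.

Under this common law $\xi$ has conditional mean zero, and $|\xi|\le2$. Hence $\alpha$ and $\beta$ are martingales. They start at zero and move only at calls on $x$, by at most $4h$ each time. Let $n_x$ be the number of calls on $x$ and $G=\max_t(|\alpha_t|+|\beta_t|)$. Doob's inequality gives $\E G^2\lesssim h^2\,\E n_x$.

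The increment of $a_j$ is $\xi h(1-r^j)(b_j-a_j^2)$. By (\ref{r}), the increment of $\alpha$ thus obeys the finer bound
$$|\Delta\alpha| \ \le \ 2h\big(|\beta|+2|\alpha|+|r^1-r^0|\big) \ \le \ 6hG \ . $$
Davis' inequality \cite{davis} states that $\E\max_t|\alpha_t|\lesssim\E(\sum_t(\Delta\alpha_t)^2)^{1/2}$ for every martingale started at zero. Together with Cauchy--Schwarz it yields
$$\E\max_t|\alpha_t| \ \lesssim \ h\,\E[G\sqrt{n_x}] \ \lesssim \ h^2\,\E n_x \ . $$
Multiply by $2h$, use (\ref{r}), and sum over $x$, noting that $\sum_xn_x=B$.
\end{proof}

It remains to implement a replay rule with $C$ entries. Storing each prompt independently with probability $r(x)$ uses little space on average, but a small cache would overflow many times in $B$ calls. Prompts must therefore share slots, and then the answers to one prompt leak information about whether another is stored. The construction below keeps track of this information and stops using a slot for new entries, or clears it, before too much has leaked. The admission probability in its third step is a device from online rounding \cite{alaei}.

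\begin{lem}\label{sim}
Let $\lambda=10^{-6}$ and $C\ge1$. Fix a model with $|\theta(x)|\le1/2$ for all $x$, and a replay rule that satisfies $r(x)\le\delta\le\lambda$ and $\sum_xr(x)\le\lambda C$ on every transcript. There is a replay cache of capacity $C$ such that, for every strategy, the transcript laws under the cache and under the rule are within $O(\sqrt{B\delta^3/C})$ in total variation.
\end{lem}

\begin{proof}
If $C\ge3$, let $J=\lfloor C/3\rfloor$ and use $J$ \emph{front} slots, $J$ \emph{back} slots and $J$ \emph{spare} slots. If $C\le2$, let $J=1$ and use just one front slot. In both cases $C\le5J$.

Each slot $s$ has a list $A_s$ of prompts, initially empty, and a number $Z_s$, initially $1$. The lists are disjoint, and each listed prompt has a weight $w(x)$. A slot holds either nothing or one prompt from its list, together with the last answer to that prompt. The lists, the weights, the $Z_s$ and the roles of the slots are functions of the transcript. The contents are not. We maintain the following invariant.
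\begin{quote}
Given the transcript, the contents of the slots are independent, and slot $s$ holds $x\in A_s$ with probability $w(x)$.
\end{quote}
Put $W_s=\sum_{x\in A_s}w(x)$, and call $\sum_{x\in A_s}r(x)$ the \emph{load} of $s$. Ties between slots are broken in a fixed order. A call on $x$ is handled in three steps. We check afterwards that all the probabilities used are at most one.

\emph{1. Answer.} If $x$ is unlisted, the call is fresh and we go to step 3. Suppose that $x\in A_s$ and that its last answer was $z$. If $s$ holds $x$, replay $z$ with probability $r(x)/w(x)$. In all other cases the call is fresh. Then remove $x$ from the list and, if it is there, from the slot. By the invariant, the answer $y$ has conditional probability
$$P(y) \ = \ (1-r(x))\,p_y(x)+r(x)\,{\bf 1}\{y=z\} \ , $$
exactly as under the rule. Multiply $Z_s$ and the remaining weights in $A_s$ by $\Lambda=p_y(x)/P(y)$. The likelihood of $y$ depends on the contents only through slot $s$, and it equals $p_y(x)$ when $s$ holds another prompt. So Bayes' rule shows that the invariant is preserved. Since $p_y(x)\ge1/4$, we have
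\begin{equation}\label{lr}
\sum_yP(y)\Lambda \ = \ 1 \ , \qquad |\Lambda-1| \ \le \ 4r(x) \ .
\end{equation}

\emph{2. Transfer or retire.} This step is taken only if now $Z_s\notin(1/2,2)$ and $s$ is a front or back slot.

A front slot makes a \emph{transfer}. Its list and content are cleared and $Z_s$ is reset to $1$. If $C\le2$, the prompts from its list become unlisted. If $C\ge3$, they join the list of the back slot $s'$ of least load. The content of $s$ moves to $s'$ if $s'$ is empty and is otherwise discarded. The weights of the arriving prompts are multiplied by $1-W_{s'}$, evaluated before they arrive. This preserves the invariant, because the two contents were independent and $s$ is now empty.

A back slot is \emph{retired}. It keeps its list and content and still takes part in step 1, but it never receives another prompt. A spare slot becomes a back slot in its place. If no spare remains, the construction \emph{fails} and stops, and all later calls are fresh.

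\emph{3. Admit.} Let $r(x)$ now denote the updated value. If it is positive, add $x$ to the list of the front slot $s''$ of least load, with weight $w(x)=100\,r(x)$. If $s''$ is empty, store $x$ there with probability $w(x)/(1-W_{s''})$, where $W_{s''}$ is evaluated before $x$ is added. This also preserves the invariant.
\smallskip

We show by induction over these operations that every listed prompt and every slot satisfy
\begin{equation}\label{valid}
r(x) \ \le \ w(x) \ \le \ 5000\,r(x) \ , \qquad W_s \ \le \ 1/2 \ .
\end{equation}
The least load among $J$ slots is at most $\lambda C/J\le5\lambda$. So front loads never exceed $6\lambda$, and no load exceeds $11\lambda$. A listed prompt starts with weight $100\,r(x)$, and $r(x)$ is constant while it is listed. It passes through at most one front slot, one transfer, one back slot and one period in a retired slot. In a front or back slot, its weight is multiplied by the ratio of the current $Z_s\in[2/5,5/2]$ to the value on arrival, which is in $(1/2,2)$. This ratio is in $[1/5,5]$. A transfer contributes a factor in $[1/2,1]$, by the induction hypothesis. In a retired slot each listed prompt causes at most one update, so the factors $\Lambda$ satisfy $\sum|\Lambda-1|\le44\lambda$ and their product is in $[1/2,2]$. Multiplying these ranges proves the first part of (\ref{valid}). The second follows from $W_s\le55000\lambda$. Hence the construction defines a replay cache of capacity $C$, and it does not depend on the strategy.

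Next we count the transfers. All expectations are under the cache. Let $Q$ be the sum of $(Z_s-1)^2$ over the front slots, plus the values of $(Z_s-1)^2$ just before all past resets. By (\ref{lr}), a call on a prompt $x$ listed in a front slot increases $Q$ in conditional expectation by at most $16Z_s^2r(x)^2\le64r(x)^2$. Other calls leave $Q$ unchanged. Each transfer leaves a term of at least $1/4$ in $Q$, so the number $T$ of transfers satisfies
$$\E T \ \le \ 256B\delta^2 \ . $$
Say that a call on $x$ is \emph{late} if $x$ was on a transferred list since its previous call. Let $V$ be the sum of $r(x)^2$ over the late calls, with $r(x)$ taken just before the call. A transferred list has $\sum r(x)^2\le6\lambda\delta\le\delta$, and each of its members gives rise to at most one late call. Thus $V\le\delta T$ and
\begin{equation}\label{late}
\E V \ \le \ 256B\delta^3 \ .
\end{equation}

Suppose that $C\ge3$. Every call on a prompt listed in a back slot is late. The argument used for $Q$, applied to the back slots with $Z_s$ frozen at retirement, bounds the expected number of retirements by $256\,\E V$. Failure requires more than $J$ retirements, so it has probability $O(B\delta^3/C)$. Failure is determined by the transcript. Until it occurs, every prompt with $r(x)>0$ is listed, so the cache and the rule have the same transition probabilities. The total variation is therefore at most $\min\{1,O(B\delta^3/C)\}$, which suffices.

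Suppose that $C\le2$. The transition probabilities differ only at late calls, where the cache uses $p_y(x)$ in place of $P(y)$. The Kullback--Leibler divergence of the former from the latter, in nats, is at most $\sum_yP(y)(p_y(x)/P(y)-1)^2\le16r(x)^2$. By the chain rule, the divergence between the transcript laws is at most $16\,\E V$. Pinsker's inequality and (\ref{late}) finish the proof.
\end{proof}

The two lemmas give a lower bound for any average over prompts.

\begin{lem}\label{general}
There is a universal $c_0\in(0,1/4]$ with the following property. Let $1\le C\le B$ and $0<h\le c_0(C/B)^{1/3}$, and let $\mu_0,\mu_1$ be as in Lemma~\ref{rule}. Let $f$ be a function such that $f(hu)$ has standard deviation at most $\sigma$ under each $\mu_j$. For every estimator $\widehat F$ of $F=\sum_xf(\theta(x))q(x)$ there are a model and a replay cache of capacity $C$ with
$$\|\widehat F-F\| \ \ge \ \tfrac13\big|\E_{\mu_1}f(hu)-\E_{\mu_0}f(hu)\big|-\sigma\sqrt{q_1} \ . $$
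\end{lem}

\begin{proof}
Modify each rule of Lemma~\ref{rule} by setting $r^j(x)$ to zero whenever its update would raise the sum of the current values above $\lambda C$. The modified rule agrees with the original until the original sum first exceeds $\lambda C$. By Markov's inequality, this changes the transcript law by $O(Bh^3/C)$ in total variation. Take $c_0\le\lambda/4$, apply Lemma~\ref{sim} with $\delta=4h$ to each realization of $\theta$, and average over $\theta$. We obtain two worlds with replay caches of capacity $C$ whose transcript laws are within $O(c_0^3+c_0^{3/2})$. This is at most $1/2$ when $c_0$ is small. In each world $F$ has variance at most $\sigma^2\sum_xq(x)^2\le\sigma^2q_1$. Now apply (\ref{lecam}).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{main}]
Let $A$ be a set of at most $C$ prompts with mass $q_C$. Consider the cache that stores the first answer to each prompt in $A$ and always replays it. In one world let $\theta\equiv0$. In the other, let the $\theta(x)$ be independent uniform signs on $A$ and zero elsewhere. The transcript laws are equal and the values of $\cE$ differ by $q_C/2$, so $R(B,C)\gtrsim q_C^2$. If $q_1>1/144$, this completes the proof.

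Otherwise apply Lemma~\ref{general} with $f(\theta)=(1-|\theta|)/2$ and $h=c_0(C/B)^{1/3}$. Let $\mu_0$ put masses $\frac18,\frac34,\frac18$ on $-1,0,1$, and let $\mu_1$ be uniform on $\{-\frac12,\frac12\}$. Both have mean $0$ and second moment $1/4$. The means of $f(hu)$ differ by $h/8$, and we may take $\sigma=h/4$. Hence
$$\sqrt{R(B,C)} \ \ge \ \frac h{24}-\frac h{48} \ = \ \frac{c_0}{48}\Big(\frac CB\Big)^{1/3} \ . \qedhere$$
\end{proof}

\paragraph{Unknown Capacity.}
A single estimator that does not know $C$ attains, for all $1\le C\le B$,
$$\E[(\widehat\cE-\cE)^2] \ \lesssim \ \Big(\frac{C\log 2B}B\Big)^{2/3}+\ q_C^2\log 2B \ . $$
The construction is a variant of Lepski's method \cite{lepski}. Put $B'=B/(4\log2B)$. For each $j\ge0$ with $4^j\le B'$, compute $\widehat\cE_j=\widehat\cE_{M,k}$ with $k=2^j$ and $M=\lfloor B'/4^j\rfloor$. The expected number of calls is at most $B/2$. Output $0$ if the schedule exceeds $B$ calls or if $B'<1$. Otherwise let $U_0=\widehat\cE_0$, and let $U_j$ be the point of $[U_{j-1}-2^{-j},U_{j-1}+2^{-j}]$ nearest to $\widehat\cE_j$. Output the last $U_j$, truncated to $[0,1]$.

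To prove the bound, observe that
$$|U_j-\cE| \ \le \ \max\big\{|\widehat\cE_j-\cE|,\ |U_{j-1}-\cE|-2^{-j}\big\} \ . $$
With $\zeta_j$ as in (\ref{two}), induction gives $|U_j-\cE|\le2^{-j}+\max_{i\le j}|\zeta_i|$. The later steps move $U_j$ by at most $2^{-j}$ in total. So, apart from the term $2/B$ for exceeding the budget, the squared error is at most a constant times
$$4^{-j}+\sum_{i\le j}\E\zeta_i^2 \ \lesssim \ 4^{-j}+\frac{2^j}{B'}+\Big(\frac{C4^j}{B'}\Big)^2+(j+1)\,q_C^2 \ . $$
If $C\le B'$, take the largest $j$ with $8^j\le B'/C$. If $C>B'$, the claim is trivial.

\paragraph{Majority Voting.}
The same method measures how much a cache hinders the evaluation of a voting system. Suppose the answers are $\pm1$, labeled so that $+1$ is correct. For odd $v$, let $f_v(\theta)$ be the probability that the majority of $v$ fresh answers with mean $\theta$ is correct. The accuracy of a $v$-call vote is
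$${\cal A}_v \ := \ \sum_{x\in\X}f_v(\theta(x))\,q(x) \ . $$

\begin{thm}\label{vote}
Let $q$ be uniform on at least $B$ prompts, let $1\le C\le B$, and let $v\ge3$ be odd. The minimax squared error for estimating ${\cal A}_v$ with $B$ calls through a cache of capacity $C$ is of order
$$\min\Big\{1,\ \frac vB+\frac{C^2v^3}{B^2}\Big\} \ . $$
\end{thm}

The term $v/B$ is present without a cache, and it dominates as long as $Cv\lesssim\sqrt B$. Consistent estimation is possible exactly when $v=o((B/C)^{2/3})$, compared with $v=o(B)$ for fresh calls.

\begin{proof}
Write $v=2g+1$. For the upper bound we may assume that $2v\le B$. Draw $m=\lfloor B/2v\rfloor$ prompts without replacement, and call each once per round for $2v$ rounds. A prompt enters the cache only when it is called, so a prompt that is hit was in the cache at the start of its round. Hence \emph{each round has at most $C$ hits}.

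For each prompt, compute the fraction of the $v$-element subsets of its $2v$ answers that have a correct majority (the subset average used in \cite{gui}). Output the average over prompts. With fresh answers this is unbiased and has variance at most $1/m$. Changing one answer affects a subset only if the other $2g$ answers in it are tied. If $l$ of the other $2v-1$ answers are correct, the fraction therefore changes by at most
$$\binom lg\binom{2v-1-l}g\Big/\binom{2v-1}{v-1} \ \le \ \binom vg^2\Big/\binom{2v-1}{v-1} \ \lesssim \ \frac1{\sqrt v} \ . $$
Here we used that the first numerator is largest at $l=v$, and then Stirling's formula. There are at most $2vC$ hits, so they move the output by $O(C\sqrt v/m)=O(Cv^{3/2}/B)$. This proves the upper bound.

For the lower bound, differentiating the binomial tail gives
$$f_v'(\theta)=\gamma(1-\theta^2)^g \ , \qquad f_v'''(\theta)=-2g\gamma(1-\theta^2)^{g-2}\big(1-(2g-1)\theta^2\big) \ , $$
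where $\gamma=v\binom{v-1}g2^{-v}\asymp\sqrt v$. So $f_v'\gtrsim\sqrt v$ and $|f_v'''|\gtrsim v^{3/2}$ whenever $v\theta^2\le1/4$. Let $\rho$ be the minimax root mean squared error. First compare the models $\theta\equiv\pm c/\sqrt{\max\{B,v\}}$ with all calls fresh. The divergence between the transcript laws is $O(c^2)$, so for a small constant $c$ inequality (\ref{lecam}) gives
$$\rho \ \gtrsim \ \min\{1,\sqrt{v/B}\} \ \ge \ B^{-1/2} \ . $$
Next let $\mu_0$ put masses $\frac14,\frac34$ on $-1,\frac13$, and let $\mu_1$ be its reflection about zero. Both have mean $0$ and second moment $1/3$. Take $h=c_0\min\{(C/B)^{1/3},v^{-1/2}\}$. The difference of the means of $f_v(hu)$ is a third difference:
$$\tfrac14\big(f_v(h)-3f_v(\tfrac h3)+3f_v(-\tfrac h3)-f_v(-h)\big) \ = \ \tfrac14\big(\tfrac{2h}3\big)^3f_v'''(\theta_*)$$
for some $|\theta_*|\le h$. Since $q_1\le1/B$, Lemma~\ref{general} with $\sigma=1$ gives $\rho+B^{-1/2}\gtrsim\min\{1,Cv^{3/2}/B\}$. The two bounds on $\rho$ together prove the theorem.
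\end{proof}

\paragraph{Disclosed Hits.}
Finally, suppose that each answer comes with a truthful flag saying whether the call was a hit. Let $R_{\rm flag}(B,C)$ be the minimax squared error for $\cE$ in this setting.

\begin{thm}\label{flag}
Let $q$ be uniform on at least $B\ge2$ prompts, and let $1\le C\le B$. Then
$$\frac C{B\log B} \ \lesssim \ R_{\rm flag}(B,C) \ \lesssim \ \frac{C+\log^2B}B \ . $$
\end{thm}

One extra bit per call thus lowers the cost of accuracy $\varepsilon$ from $C/\varepsilon^3$ to $C/\varepsilon^2$, up to logarithms. The factor $C$ remains because the cache can still withhold fresh answers from the prompts that are called most often.

\begin{proof}
For the upper bound we use a multilevel estimator \cite{giles}. For $1\le\ell\le L$ let
$$m_\ell \ = \ \big\lceil C\,2^{3(L-\ell)/4}+2^{L-\ell}\log B\big\rceil \ , $$
where $L\ge1$ is the largest integer for which $\sum_\ell2^{\ell+1}m_\ell\le B$. If there is none, the claim is trivial. Otherwise $L\le\log B$ and $2^{-L}\lesssim(C+\log^2B)/B$.

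At level $\ell$, draw $m_\ell$ prompts without replacement and call each once per round for $2^{\ell+1}$ rounds. Give each of these prompts its own independent stream of answers, from which its fresh calls are served in order. Let $D_i$ be the plug-in estimate of $\cE(x_i)$ from the first $2^\ell$ answers in the stream, minus that from the first $2^{\ell-1}$. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{dkw} says that the uniform error of an empirical distribution function of $n$ samples exceeds $t$ with probability $O(e^{-2nt^2})$. It follows that a plug-in estimate from $n$ answers has error with fourth moment $O(n^{-2})$, and so $\E D_i^4\lesssim4^{-\ell}$.

The plug-in estimate from one answer is zero. By telescoping, the sum over levels of the averages of the $D_i$ has bias $O(2^{-L/2})$. Its variance is $O(\sum_\ell2^{-\ell}/m_\ell)=O(2^{-L})$. The estimator computes this sum, except that it uses zero for $D_i$ when prompt $i$ received fewer than $2^\ell$ fresh answers. Each round has at most $C$ hits, so this happens to at most $2C$ prompts per level. By H\"older's inequality the average at level $\ell$ changes by at most
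$$\Big(\frac{2C}{m_\ell}\Big)^{3/4}\Big(\frac1{m_\ell}\sum_iD_i^4\Big)^{1/4} \ . $$
This has norm $O(2^{-L/2}\,2^{-(L-\ell)/16})$, and summing over $\ell$ proves the upper bound.

For the lower bound let $n=\lceil B/C\rceil$. The cache stores the $n$th answer to each prompt and replays it from then on. At most $C$ prompts are called $n$ times, so the capacity is respected. By \cite[Lemma~1]{cai} and Bernstein's bound on the polynomial approximation of $|u|$, for every even $d\ge2$ there are distributions $\mu_0,\mu_1$ on $[-1,1]$ whose first $d$ moments agree and whose means of $|u|$ differ by at least a constant times $1/d$. Take $d=2\min\{n,\lceil\log2B\rceil\}$ and $h^2=d/(10n)$, and in world $j$ let the $\theta(x)/h$ be independent with law $\mu_j$.

Relative to uniform signs, $n$ fresh answers to one prompt have density $\E_{\mu_j}\prod_{i\le n}(1+huy_i)$. By Parseval's identity, the squared total variation between these two laws is at most
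$$\sum_{i>d}\binom nih^{2i} \ \le \ \sum_{i>d}(e/10)^i \ \le \ 2^{-d} \ , $$
and it is zero if $d=2n$. In either case the total variation is at most $1/(2B)$. At most $B$ prompts are called, so the transcript laws are within $1/2$. Now (\ref{lecam}) gives
$$\sqrt{R_{\rm flag}(B,C)}+B^{-1/2} \ \gtrsim \ \frac hd \ \gtrsim \ \sqrt{\frac C{B\log B}} \ . $$
Comparing $\theta\equiv0$ with $\theta\equiv c/\sqrt B$, with all calls fresh, shows that $R_{\rm flag}(B,C)\gtrsim1/B$. This absorbs the term $B^{-1/2}$.
\end{proof}

\paragraph{Possible Extensions.}
The bounds above concern the worst case over policies. A known policy can be much easier to handle: least-recently-used eviction, for instance, produces no hits when the calls cycle through more than $C$ prompts. We leave three questions open. (i) The hard caches for Theorem~\ref{main} look at the answers and depend on the model, while the one for Theorem~\ref{flag} does neither. For undisclosed hits and policies that see only the prompts, we know only that the error on a large uniform domain lies between $C/(B\log B)$ and $(C/B)^{2/3}$. (ii) Lemma~\ref{general} bounds the error for any $f$ from below by its third difference at scale $(C/B)^{1/3}$, and it would be useful to know in what generality this describes the cost of caching. (iii) A semantic cache can serve many related prompts from one entry, which should make the rate depend on the geometry of the domain.

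\begin{thebibliography}{99}

\bibitem{agb} T.~D. Agbeyegbe and T.~G. Agbeyegbe. Realized versus population reliability: Anytime-valid self-consistency certification under correlated reasoning. arXiv:2611.26592, 2026.

\bibitem{alaei} S.~Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. \emph{SIAM J. Comput.}, 43(2), 2014.

\bibitem{bang} F.~Bang. GPTCache: An open-source semantic cache for LLM applications enabling faster answers and cost savings. In \emph{NLP-OSS}, 2023.

\bibitem{cai} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39(2), 2011.

\bibitem{dai} Y.~Dai, D.~S. Bouras, H.~Jia, and S.~Mechtaev. Statistical independence aware caching for LLM workflows. arXiv:2511.22118, 2025.

\bibitem{davis} B.~Davis. On the integrability of the martingale square function. \emph{Israel J. Math.}, 8, 1970.

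\bibitem{dew} P.~Dewasurendra. The price of a kink: Optimal estimation of nested expectations. Preprint, doi:10.5281/zenodo.25747611, 2026.

\bibitem{dkw} A.~Dvoretzky, J.~Kiefer, and J.~Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Ann. Math. Statist.}, 27(3), 1956.

\bibitem{giles} M.~B. Giles. Multilevel Monte Carlo methods. \emph{Acta Numerica}, 24, 2015.

\bibitem{gui} Z.~Gui, Z.~Chen, and W.~Shen. Which answers agree? Evaluating self-consistency from incomplete logs. arXiv:2610.25752, 2026.

\bibitem{huber} P.~J. Huber. A robust version of the probability ratio test. \emph{Ann. Math. Statist.}, 36(6), 1965.

\bibitem{lee} J.~C.~H. Lee and P.~Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. In \emph{SODA}, 2021.

\bibitem{lepski} O.~Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35(3), 1990.

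\bibitem{lns} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113, 1999.

\bibitem{liu} Y.~Liu. Two calls, two moments, and the vote-accuracy curve of repeated LLM inference. arXiv:2605.03379, 2026.

\bibitem{mouzouni} C.~Mouzouni. Black-box reliability certification for AI agents via self-consistency sampling and conformal calibration. arXiv:2602.21368, 2026.

\bibitem{nguyen} S.~P. Nguyen. Where curvature matters in adaptive estimation of nested expectations. arXiv:2612.50848.

\bibitem{nowak} R.~Nowak. Estimating the self-consistency of LLMs. arXiv preprint, September 2025.

\bibitem{wang} X.~Wang, J.~Wei, D.~Schuurmans, Q.~Le, E.~H. Chi, S.~Narang, A.~Chowdhery, and D.~Zhou. Self-consistency improves chain of thought reasoning in language models. In \emph{ICLR}, 2023.

\bibitem{beyond} Y.~Wang, T.~Z. Baharav, Y.~Han, J.~Jiao, and D.~Tse. Beyond the best: Estimating distribution functionals in infinite-armed bandits. In \emph{NeurIPS}, 2022.

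\end{thebibliography}

\end{document}
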